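# Lipschitzian Stability of Variational Systems by Direct Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Mordukhovich's theorem on the Lipschitz-like property of solution maps to generalized equations $0\in f(x,y)+Q(x,y)$ in Asplund spaces. The assumptions are the original ones: $f$ is continuous and partially sequentially normally compact, $Q$ has a locally closed graph and is sequentially normally compact, and two coderivative qualification conditions hold. One penalized minimization and one compactness argument yield the Lipschitz-like property and, for finite-dimensional parameters, the coderivative estimate of the exact Lipschitzian bound. The proof does not use the coderivative criterion, the coderivative calculus, or the calculus of normal compactness.

**Key words:** Asplund spaces, Coderivatives, Generalized equations, Lipschitzian stability, Penalization

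## 1. Introduction

This paper concerns the *solution map*
$$S(x):=\{y\in Y\mid 0\in f(x,y)+Q(x,y)\}\tag{1.1}$$
of a parametric generalized equation with *base* $f\colon X\times Y\to Z$ and *field* $Q\colon X\times Y\rightrightarrows Z$. Variational inequalities, complementarity problems, and stationarity systems can all be written in this way. The general stability theorem of Mordukhovich [11, Theorem 4.3] gives conditions on $f$ and $Q$ at a single point which ensure, in Asplund spaces, that $S$ is Lipschitz-like. Our purpose is to prove it directly.

The proof in [11], see also [12, Section 4.4], rests on three substantial results:

- the coderivative criterion for the Lipschitz-like property, with its estimate of the exact bound [10];
- a rule for limiting normals to inverse images [10];
- a theorem on preservation of sequential normal compactness under inverse images [14].

Each has a variational proof of its own. The last two serve to verify the hypotheses of the first for the mapping $S$.

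A simpler proof of the criterion in finite dimensions was given in [15]. Implicit multifunctions have also been treated by direct variational methods; see [2, 4, 7, 9, 16]. A common scheme there is to establish an error bound for the inclusion and then combine it with Lipschitzian dependence of the data on the parameter, as in [4, Theorem 3.6]. Such dependence is not assumed in [11, Theorem 4.3], and it fails in Example 3.4 below.

Our proof never considers normals to the graph of $S$. Starting from points that violate a Lipschitzian estimate, we minimize a convex penalty over $\operatorname{gph}(-f)\times\operatorname{gph}Q$. This produces a normal to each graph, together with an alternative: either the normals are very large, or the parameter component of their sum has approximately the size of the violated modulus. The hypotheses exclude the first possibility, and the second gives both conclusions of the theorem. The tools are Ekeland's principle and the fuzzy sum rule, each applied once. They also underlie all three results listed above.

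The individual devices are known. The use of Ekeland's principle at points where a distance estimate fails goes back to Ioffe [8]. Penalizing the distance between points of two sets is the standard route to the extremal principle and to generalized separation theorems [1, 3, 12], and Lemma 3.1 belongs to that family. Weighted metrics on graphs and their products appear in [2, 4], and the normalization of multipliers is customary in [13, 14]. Our contribution is a choice of penalty that lets a single argument do the work of the three theorems.

Section 2 contains the definitions and tools. The main theorem is proved in Section 3. One point of its formulation needs care: the bound in [11, Theorem 4.3] is printed with $\partial\langle z^*,f\rangle$ in place of the coderivative of $f$. We prove the coderivative form in full generality, and the printed form for $w^*$-strictly Lipschitzian $f$, which is the case in which [11] identifies the two. Example 3.4 shows that the printed form can fail for other $f$. Section 4, which is not needed for the main theorem, recovers the companion results [11, Theorems 4.1 and 4.2].

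All spaces are Banach. Products carry the sum norm, so their duals carry the maximum norm. We write $\mathbb B$ for a closed unit ball and $\xrightarrow{w^*}$ for weak\* convergence.

## 2. Basic Definitions and Tools

A mapping $F\colon X\rightrightarrows Y$ is *Lipschitz-like* around $(\bar x,\bar y)\in\operatorname{gph}F$ with modulus $\ell\ge0$ if, for some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$,
$$F(x)\cap V\subset F(u)+\ell\|x-u\|\mathbb B\qquad(x,u\in U).\tag{2.1}$$
The *exact bound* $\operatorname{lip}F(\bar x,\bar y)$ is the infimum of these moduli. It equals $\infty$ if there are none.

For $w\in\Omega\subset W$ and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* is
$$\widehat N_\varepsilon(w;\Omega):=\Big\{w^*\in W^*\ \Big|\ \limsup_{v\to w,\ v\in\Omega}\frac{\langle w^*,v-w\rangle}{\|v-w\|}\le\varepsilon\Big\},$$
and $\widehat N:=\widehat N_0$ is the *Fréchet normal cone*. Consider sequences
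$$w_k^*\in\widehat N_{\varepsilon_k}(w_k;\Omega),\qquad w_k\in\Omega,\quad w_k\to\bar w,\quad\varepsilon_k\to0.\tag{2.2}$$
Their weak\* limits form the *limiting normal cone* $N(\bar w;\Omega)$. The set $\Omega$ is *sequentially normally compact* (SNC) at $\bar w$ if every weak\* null sequence (2.2) converges to zero in norm.

A mapping $F$ is SNC at $(\bar x,\bar y)$ if its graph is. It is *partially SNC* (PSNC) there if, for sequences $w_k^*=(x_k^*,y_k^*)$ as in (2.2) with $\Omega=\operatorname{gph}F$,
$$\big[x_k^*\xrightarrow{w^*}0,\ \|y_k^*\|\to0\big]\Longrightarrow\|x_k^*\|\to0.$$

The *normal coderivative* is
$$D_N^*F(\bar x,\bar y)(y^*):=\{x^*\mid(x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gph}F)\},$$
where $\bar y$ is omitted if $F$ is single-valued. The *mixed coderivative* $D_M^*F$ is obtained by requiring the $Y^*$-components in (2.2) to converge in norm. We call $F$ *strongly coderivatively normal* at a point if the two coderivatives agree there, and *graphically regular* if $N=\widehat N$ for its graph there.

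If (2.1) holds, then every $\varepsilon$-normal $(x^*,y^*)$ to $\operatorname{gph}F$ at a point $(x,y)$ near $(\bar x,\bar y)$ satisfies
$$\|x^*\|\le\ell\|y^*\|+\varepsilon(1+\ell).\tag{2.3}$$
To see this, test the definition on points $(x+th,y_t)\in\operatorname{gph}F$ with $\|h\|=1$, $\|y_t-y\|\le\ell t$, and $t\downarrow0$. In particular, locally Lipschitzian mappings are PSNC.

The *Fréchet subdifferential* $\widehat\partial\varphi(w)$ consists of all $w^*$ such that $\varphi(v)\ge\varphi(w)+\langle w^*,v-w\rangle+o(\|v-w\|)$. For convex $\varphi$ it is the usual subdifferential $\partial\varphi(w)$, and for the indicator function of $\Omega$ it is $\widehat N(w;\Omega)$.

Besides elementary convex analysis, the main proof uses the following three facts.

**(A) Asplund spaces** [12, Section 2.2]. Finite products and quotients of Asplund spaces are Asplund. Every bounded sequence in the dual of an Asplund space has a weak\* convergent subsequence.

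**(E) Ekeland's principle** [5]. Let $\varphi\ge0$ be continuous on a complete metric space $(M,d)$, and let $c_0\in M$. Then some $\hat c\in M$ satisfies $\varphi(\hat c)+d(\hat c,c_0)\le\varphi(c_0)$ and minimizes $\varphi+d(\cdot,\hat c)$ over $M$.

**(F) Fuzzy sum rule** [6], [12, Theorem 2.33]. On an Asplund space, let $\varphi_1$ be Lipschitzian and $\varphi_2$ lower semicontinuous around $c$, and let $c^*\in\widehat\partial(\varphi_1+\varphi_2)(c)$. For every $\eta>0$ there are $c_1,c_2$ within $\eta$ of $c$ such that $c^*\in\widehat\partial\varphi_1(c_1)+\widehat\partial\varphi_2(c_2)+\eta\mathbb B$.

## 3. Lipschitzian Stability via Penalization

We begin with the variational step. It turns the absence of nearby zeros of a convex function on $A\cap B$ into a relation between normals to $A$ and to $B$.

LEMMA 3.1. *Let $A,B$ be closed subsets of an Asplund space $W$, let $w\in A\cap B$, and let $\varepsilon>0$. Let $\nu$ be a continuous seminorm on $W$, and let $\theta\colon W\to[0,\infty)$ be convex and Lipschitzian with $\theta(w)\le\varepsilon^2$. Suppose that no $w'\in A\cap B$ satisfies*
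$$\theta(w')=0\quad\text{and}\quad\nu(w'-w)+\varepsilon\|w'-w\|\le\theta(w).\tag{3.1}$$
*Then there are points $a\in A$ and $b\in B$ within $2\varepsilon$ of $w$, a point $v\in W$, and elements $a^*\in\widehat N(a;A)$, $b^*\in\widehat N(b;B)$, $\theta^*\in\partial\theta(v)$, $\nu^*\in\partial\nu(0)$ such that*
$$\|a^*+b^*+\theta^*+\nu^*\|\le4\varepsilon,$$
*and either $\theta(v)>0$ or $\|b^*\|\ge\varepsilon^{-1}-2\varepsilon$.*

*Proof.* On $W\times W$ define a convex function and an equivalent norm by
$$\varphi(a,b):=\theta(a)+\varepsilon^{-1}\|a-b\|,\qquad|(a,b)|:=\nu(a)+\varepsilon\|a\|+\varepsilon\|b\|.$$
By (E), there is $\hat c=(\hat a,\hat b)\in A\times B$ that minimizes $\psi:=\varphi+|\cdot-\hat c|$ over $A\times B$ and satisfies
$$\varphi(\hat c)+|\hat c-(w,w)|\le\theta(w)\le\varepsilon^2.$$
Thus $\hat a$ and $\hat b$ lie within $\varepsilon$ of $w$. Moreover $\varphi(\hat c)>0$, since otherwise $w':=\hat a=\hat b$ would satisfy (3.1).

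Apply (F) to $\psi$ and the indicator function of $A\times B$, with $\eta\le\varepsilon$ so small that $\varphi>0$ on $\hat c+\eta\mathbb B$. We obtain a point $(a,b)\in A\times B$ within $\varepsilon$ of $\hat c$, normals $a^*\in\widehat N(a;A)$ and $b^*\in\widehat N(b;B)$, and a point $(v,v')$ with $\varphi(v,v')>0$, such that
$$-(a^*,b^*)\in\partial\psi(v,v')+\varepsilon\mathbb B.$$
By the convex sum rule, each element of $\partial\psi(v,v')$ lies within $\varepsilon$ of a pair $(\theta^*+\nu^*+e^*,-e^*)$, where
$$\theta^*\in\partial\theta(v),\qquad\nu^*\in\partial\nu(v-\hat a)\subset\partial\nu(0),\qquad e^*\in\varepsilon^{-1}\partial\|\cdot\|(v-v').$$
Hence $\|a^*+\theta^*+\nu^*+e^*\|\le2\varepsilon$ and $\|b^*-e^*\|\le2\varepsilon$, and adding gives the first assertion. If $\theta(v)=0$, then $v\ne v'$ and so $\|e^*\|=\varepsilon^{-1}$. This gives the alternative. □

From now on we fix $\bar p:=(\bar x,\bar y)\in\operatorname{gph}S$ and put $\bar z:=-f(\bar p)$ and $\bar w:=(\bar p,\bar z)$. Define a cone in $X^*\times Y^*$ and an associated constant by
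$$K:=\bigcup_{z^*\in Z^*}\big[D_N^*f(\bar p)(z^*)+D_N^*Q(\bar w)(z^*)\big],\qquad\kappa:=\sup\{\|x^*\|\mid(x^*,y^*)\in K,\ \|y^*\|\le1\}.$$
In this notation the two qualification conditions of [11] are
$$(x^*,0)\in K\Longrightarrow x^*=0,\tag{3.2}$$
$$p^*\in D_N^*f(\bar p)(z^*)\cap\big(-D_N^*Q(\bar w)(z^*)\big)\Longrightarrow p^*=0,\ z^*=0.\tag{3.3}$$

THEOREM 3.2. *Let $X,Y,Z$ be Asplund. Let $f$ be continuous around $\bar p$ and PSNC at $\bar p$, and let $Q$ be closed-graph around $\bar w$ and SNC at $\bar w$. If (3.2) and (3.3) hold, then $S$ is Lipschitz-like around $(\bar x,\bar y)$. If also $\dim X<\infty$, then $\operatorname{lip}S(\bar x,\bar y)\le\kappa$.*

*Proof.* Let $A$ and $B$ be the intersections of $\operatorname{gph}(-f)$ and $\operatorname{gph}Q$ with a closed ball around $\bar w$ so small that both are closed. By definition,
$$\begin{aligned}N(\bar w;A)&=\{(p^*,z^*)\mid p^*\in D_N^*f(\bar p)(z^*)\},\\N(\bar w;B)&=\{(q^*,-z^*)\mid q^*\in D_N^*Q(\bar w)(z^*)\}.\end{aligned}\tag{3.4}$$
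Put $L:=\operatorname{lip}S(\bar x,\bar y)\in[0,\infty]$. There is nothing to prove if $L=0$. Otherwise choose $\ell_k\in(0,L)$ with $\ell_k\to L$.

*Step 1: construction of normals.* Since $\ell_k$ is not a modulus for $S$, there are $(x_k,y_k)\in\operatorname{gph}S$ and $u_k\in X$, as close to $(\bar x,\bar y)$ and $\bar x$ as we wish, with
$$y_k\notin S(u_k)+\ell_k\|x_k-u_k\|\mathbb B.\tag{3.5}$$
Choose them so that $\ell_k\|x_k-u_k\|\le k^{-2}$ and $w_k:=(x_k,y_k,-f(x_k,y_k))\to\bar w$. For large $k$ we have $w_k\in A\cap B$, and we apply Lemma 3.1 at $w_k$ with
$$\varepsilon=1/k,\qquad\theta(x,y,z)=\ell_k\|x-u_k\|,\qquad\nu(x,y,z)=\|y\|.$$
This is allowed: a point of $A\cap B$ satisfying (3.1) would have the form $(u_k,y,z)$ with $y\in S(u_k)$ and $\|y-y_k\|\le\ell_k\|x_k-u_k\|$, contrary to (3.5).

The lemma gives Fréchet normals $a_k^*$ to $A$ and $b_k^*$ to $B$ at points tending to $\bar w$. Writing $-\theta^*=(x_k^*,0,0)$ and $-\nu^*=(0,y_k^*,0)$, we have
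$$\|a_k^*+b_k^*-(x_k^*,y_k^*,0)\|\le4/k,\qquad\|y_k^*\|\le1,\tag{3.6}$$
$$\text{either}\quad\|x_k^*\|=\ell_k\quad\text{or}\quad\|b_k^*\|\ge k-2/k.\tag{3.7}$$

*Step 2: the normals are bounded.* Suppose that $s_k:=\|a_k^*\|+\|b_k^*\|\to\infty$ along a subsequence. By (A), we may assume that
$$a_k^*/s_k\xrightarrow{w^*}a^*\in N(\bar w;A),\qquad b_k^*/s_k\xrightarrow{w^*}b^*\in N(\bar w;B).$$
By (3.6), $a^*+b^*$ has the form $(x^*,0,0)$. In view of (3.4), condition (3.2) gives $x^*=0$, and then (3.3) gives $a^*=b^*=0$.

The SNC property of $Q$ now yields $\|b_k^*\|/s_k\to0$. By (3.6), the $Z^*$-component of $a_k^*/s_k$ then tends to zero in norm. The PSNC property of $f$ therefore yields $\|a_k^*\|/s_k\to0$. This contradicts the definition of $s_k$.

*Step 3: conclusion.* By Step 2 and (3.6), the sequence $x_k^*$ is bounded. By Step 2 and (3.7), $\|x_k^*\|=\ell_k$ for all large $k$. Hence
$$L=\lim_{k\to\infty}\|x_k^*\|<\infty,$$
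so $S$ is Lipschitz-like. Passing to weak\* convergent subsequences in (3.6) and using (3.4), we get $(x_k^*,y_k^*)\xrightarrow{w^*}(x^*,y^*)\in K$ with $\|y^*\|\le1$. If $\dim X<\infty$, then $L=\|x^*\|\le\kappa$. □

It remains to restate the theorem in the scalarized form given in [11]. The mapping $f$ is *$w^*$-strictly Lipschitzian* around $\bar p$ if it is Lipschitzian there and
$$\big\langle z_k^*,\ t_k^{-1}\big(f(p_k+t_kh)-f(p_k)\big)\big\rangle\to0$$
whenever $h\in X\times Y$, $p_k\to\bar p$, $t_k\downarrow0$, and $z_k^*\xrightarrow{w^*}0$.

We use the usual Asplund-space descriptions of the limiting objects [12, Theorems 2.34 and 2.35]. For locally closed sets, the cone $N$ is unchanged if one takes $\varepsilon_k=0$ in (2.2). For locally Lipschitzian $\varphi$, the limiting subdifferential $\partial\varphi(\bar p)$ consists of the weak\* limits of sequences of Fréchet subgradients at points tending to $\bar p$. Formula (3.8) below is known [13], and we include its short proof.

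COROLLARY 3.3. *Let $X,Y,Z$ be Asplund, and let $f$ be $w^*$-strictly Lipschitzian around $\bar p$. Then*
$$D_N^*f(\bar p)(z^*)=\partial\langle z^*,f\rangle(\bar p)\qquad(z^*\in Z^*),\tag{3.8}$$
*and (3.2) and (3.3) together are equivalent to*
$$(x^*,0)\in\partial\langle z^*,f\rangle(\bar p)+D_N^*Q(\bar w)(z^*)\Longrightarrow x^*=0,\ z^*=0.\tag{3.9}$$
*Consequently, if (3.9) holds and $Q$ is closed-graph around $\bar w$ and SNC at $\bar w$, then $S$ is Lipschitz-like around $\bar p$. If also $\dim X<\infty$, then*
$$\operatorname{lip}S(\bar p)\le\sup\big\{\|x^*\|\ \big|\ (x^*,-y^*)\in\partial\langle z^*,f\rangle(\bar p)+D_N^*Q(\bar w)(z^*),\ z^*\in Z^*,\ \|y^*\|\le1\big\}.\tag{3.10}$$

*Proof.* Since $f$ is Lipschitzian, for $p$ near $\bar p$ the pair $(p^*,-z^*)$ is a Fréchet normal to $\operatorname{gph}f$ at $(p,f(p))$ exactly when $p^*\in\widehat\partial\langle z^*,f\rangle(p)$. This gives "$\supset$" in (3.8).

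Conversely, let $p_k^*\in\widehat\partial\langle z_k^*,f\rangle(p_k)$ with $p_k\to\bar p$ and $(p_k^*,z_k^*)\xrightarrow{w^*}(p^*,z^*)$. By (F), there are $q_k,r_k\to\bar p$ and
$$q_k^*\in\widehat\partial\langle z^*,f\rangle(q_k),\qquad r_k^*\in\widehat\partial\langle z_k^*-z^*,f\rangle(r_k)$$
with $\|p_k^*-q_k^*-r_k^*\|\to0$. For any $h$, choose $t_k\downarrow0$ such that
$$\langle r_k^*,h\rangle\le\big\langle z_k^*-z^*,\ t_k^{-1}\big(f(r_k+t_kh)-f(r_k)\big)\big\rangle+1/k.$$
The right-hand side tends to zero. Applying this to $h$ and $-h$ shows that $r_k^*\xrightarrow{w^*}0$. Thus $q_k^*\xrightarrow{w^*}p^*$, which proves (3.8).

Condition (3.9) now gives (3.2) and forces $z^*=0$ in (3.3). It then forces $p^*=0$ as well, because $D_N^*f(\bar p)(0)=\{0\}$. Conversely, under the premise of (3.9), condition (3.2) gives $x^*=0$, and then (3.3) gives $z^*=0$. The remaining assertions follow from Theorem 3.2, since $f$ is PSNC by (2.3). □

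EXAMPLE 3.4. Estimate (3.10) does not hold under the assumptions of Theorem 3.2 alone. Take $X=Y=Z=\mathbb R$, $f(x,y)=(y-x)^{1/3}$, $Q\equiv\{0\}$, and $\bar p=(0,0)$. The graphs of $-f$ and $Q$ are smooth surfaces whose normal lines at the origin are $\mathbb R(1,-1,0)$ and $\mathbb R(0,0,1)$. Hence Theorem 3.2 applies with $\kappa=1$, which is exact because $S(x)=\{x\}$. However, $\partial\langle z^*,f\rangle(\bar p)=\emptyset$ for $z^*\ne0$, so the right-hand side of (3.10) is zero.

## 4. Coderivatives of Solution Maps and Necessary Conditions

A different choice of $\theta$ in Lemma 3.1 gives the coderivative estimate of [11, Theorem 4.1]. We state it in terms of normals: the inclusion $N(\bar p;\operatorname{gph}S)\subset K$ means that
$$D_M^*S(\bar p)(y^*)\subset D_N^*S(\bar p)(y^*)\subset\{x^*\mid(x^*,-y^*)\in K\}.$$

Recall that a mapping $f$ strictly differentiable at $\bar p$ is Lipschitzian around $\bar p$ and has $D_N^*f(\bar p)(z^*)=\{\nabla f(\bar p)^*z^*\}$. Part (ii) of the next theorem is included for completeness, with the standard argument (cf. [12, Section 1.1.3]). It uses one further classical fact.

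**(G) Lyusternik–Graves theorem** [12, Theorem 1.57]. If $g$ is strictly differentiable at $\bar p$ with surjective derivative, then there is $\mu>0$ such that, for all $p$ near $\bar p$ and $v$ near $g(\bar p)$, some $p'\in g^{-1}(v)$ satisfies $\|p'-p\|\le\mu\|v-g(p)\|$.

THEOREM 4.1. (i) *Let $X,Y,Z$ be Asplund, let $f$ be continuous around $\bar p$, let $Q$ be closed-graph around $\bar w$, and assume (3.3). Suppose that either $Q$ is SNC at $\bar w$, or $f$ is Lipschitzian around $\bar p$ and $\dim Z<\infty$. Then $N(\bar p;\operatorname{gph}S)\subset K$. If also $f$ is strictly differentiable at $\bar p$ and $Q$ is graphically regular at $\bar w$, then*
$$\widehat N(\bar p;\operatorname{gph}S)=N(\bar p;\operatorname{gph}S)=K.$$

(ii) *Let $X,Y,Z$ be Banach, let $f$ be strictly differentiable at $\bar p$ with $\nabla_xf(\bar p)$ surjective, and let $Q=Q(y)$. Then $N(\bar p;\operatorname{gph}S)=K$.*

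For $w^*$-strictly Lipschitzian $f$ in (i), and in particular for Lipschitzian $f$ with $\dim Z<\infty$, formula (3.8) turns (3.3) into the requirement that $0\in\partial\langle z^*,f\rangle(\bar p)+D_N^*Q(\bar w)(z^*)$ only for $z^*=0$.

*Proof.* (i) Take $A,B$ as in the proof of Theorem 3.2. One of them is SNC at $\bar w$: the set $B$ in the first case, and the set $A$, by (2.3), in the second.

Let $p_k^*\in\widehat N_{\delta_k}(p_k;\operatorname{gph}S)$ with $p_k\to\bar p$, $\delta_k\to0$, and $p_k^*\xrightarrow{w^*}p^*$. Apply Lemma 3.1 at $(p_k,-f(p_k))$ with
$$\varepsilon_k=\delta_k+1/k,\qquad\nu=0,\qquad\theta(p,z)=\max\{0,\ t_k-\langle p_k^*,p-p_k\rangle\},$$
where $0<t_k\le\varepsilon_k^2$. A point satisfying (3.1) would give $p\in\operatorname{gph}S\setminus\{p_k\}$ with
$$\varepsilon_k\|p-p_k\|\le t_k\le\langle p_k^*,p-p_k\rangle,$$
which is impossible once $t_k$ is small enough. We obtain normals $a_k^*,b_k^*$ and numbers $\lambda_k\in[0,1]$ such that
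$$\|a_k^*+b_k^*-\lambda_k(p_k^*,0)\|\le4\varepsilon_k,$$
and either $\lambda_k=1$ or $\|b_k^*\|\ge\varepsilon_k^{-1}-2\varepsilon_k$.

Suppose that $s_k:=\|a_k^*\|+\|b_k^*\|\to\infty$ along a subsequence. Then $\|a_k^*+b_k^*\|/s_k\to0$, so by (A) and (3.3) we may assume that $a_k^*/s_k$ and $b_k^*/s_k$ are weak\* null. By the SNC property one of them tends to zero in norm, and hence both do, a contradiction. Thus the normals are bounded and $\lambda_k=1$ for large $k$. Passing to weak\* limits gives $p^*\in K$.

Under the additional assumptions, each $p^*\in K$ has the form $\nabla f(\bar p)^*z^*+q^*$ with $(q^*,-z^*)\in\widehat N(\bar w;\operatorname{gph}Q)$. For $p\in\operatorname{gph}S$ we have $(p,-f(p))\in\operatorname{gph}Q$, and therefore
$$\langle p^*,p-\bar p\rangle=\langle q^*,p-\bar p\rangle+\langle z^*,f(p)-f(\bar p)\rangle+o(\|p-\bar p\|)\le o(\|p-\bar p\|).$$
Hence $K\subset\widehat N(\bar p;\operatorname{gph}S)$, which gives the equalities.

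(ii) Put $\Theta:=\operatorname{gph}Q\subset Y\times Z$, $g(x,y):=(y,-f(x,y))$, and $T:=\nabla g(\bar p)$. Then $T$ is surjective, $\operatorname{gph}S=g^{-1}(\Theta)$, and $K=T^*N(g(\bar p);\Theta)$.

If $p_k\to\bar p$ in $\operatorname{gph}S$, then $g-T$ is Lipschitzian near $p_k$ with constants $\delta_k\to0$. Thus, for $p$ near $p_k$,
$$|\langle T^*v^*,p-p_k\rangle-\langle v^*,g(p)-g(p_k)\rangle|\le\delta_k\|v^*\|\,\|p-p_k\|.$$
For a bounded sequence $v_k^*$ it follows that
$$v_k^*\in\widehat N_{o(1)}(g(p_k);\Theta)\iff T^*v_k^*\in\widehat N_{o(1)}(p_k;\operatorname{gph}S),\tag{4.1}$$
where each $o(1)$ denotes some null sequence. Here "$\Rightarrow$" uses the Lipschitz continuity of $g$, and "$\Leftarrow$" uses (G) with $p=p_k$. By (G), every sequence in $\Theta$ tending to $g(\bar p)$ is eventually of the form $g(p_k)$ with $p_k\to\bar p$. Hence $K\subset N(\bar p;\operatorname{gph}S)$.

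Conversely, let $p_k^*\in\widehat N_{\varepsilon_k}(p_k;\operatorname{gph}S)$ be as in (2.2), with weak\* limit $p^*$. For a unit vector $h\in\ker T$ and small $t>0$, (G) gives a point of $g^{-1}(g(p_k))\subset\operatorname{gph}S$ within $\mu\delta_kt$ of $p_k+th$. Hence
$$\langle p_k^*,h\rangle\le\varepsilon_k(1+\mu\delta_k)+\mu\delta_k\|p_k^*\|,$$
so the restrictions of $p_k^*$ to $\ker T$ tend to zero in norm. The Hahn–Banach theorem and the equality $(\ker T)^\perp=\operatorname{range}T^*$ give $v_k^*$ with $\|p_k^*-T^*v_k^*\|\to0$. Since $T$ is surjective, $v_k^*$ is bounded and converges weak\* to some $v^*$ with $T^*v^*=p^*$. By (4.1), $v^*\in N(g(\bar p);\Theta)$, and thus $p^*\in K$. □

We finish with the characterizations of [11, Theorem 4.2].

THEOREM 4.2. *Let $X,Y$ be Asplund, let $f$ be strictly differentiable at $\bar p$, and let $Q$ be closed-graph around $\bar w$ and SNC at $\bar w$. Assume one of the following:*

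(a) *$Z$ is Banach, $\nabla_xf(\bar p)$ is surjective, and $Q=Q(y)$.*

(b) *$Z$ is Asplund and $Q$ is graphically regular at $\bar w$.*

*Then $S$ is Lipschitz-like around $\bar p$ provided that*
$$(x^*,0)\in\nabla f(\bar p)^*z^*+D_N^*Q(\bar w)(z^*)\Longrightarrow x^*=0,\ z^*=0.\tag{4.2}$$
*In case (a), this condition says that $0\in\nabla_yf(\bar p)^*z^*+D_N^*Q(\bar y,\bar z)(z^*)$ only for $z^*=0$.*

*Suppose further that $S$ is strongly coderivatively normal at $\bar p$ in case (a), and that (3.3) holds in case (b). Then (4.2) is also necessary for the Lipschitz-like property, $\operatorname{lip}S(\bar p)=\kappa$ whenever $\dim X<\infty$, and in case (b) the mapping $S$ is graphically regular at $\bar p$.*

*Proof.* In case (a), $Z$ is isomorphic to a quotient of $X$ and hence is Asplund. Also (3.3) is automatic in that case, because $\nabla_xf(\bar p)^*$ is injective and limiting normals to $X\times\operatorname{gph}Q$ have zero $X^*$-component. In both cases (4.2) is equivalent to (3.2) and (3.3) together, as in Corollary 3.3. Theorem 3.2 therefore gives sufficiency.

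Under the further assumptions, Theorem 4.1 gives $K=N(\bar p;\operatorname{gph}S)$, and in case (b) it also gives the graphical regularity of $S$. So in both cases every $(x^*,y^*)\in K$ satisfies $x^*\in D_M^*S(\bar p)(-y^*)$. Passing to the limit in (2.3) yields $\|x^*\|\le\ell\|y^*\|$ for every modulus $\ell$ of $S$. Hence $\kappa\le\operatorname{lip}S(\bar p)$, and the Lipschitz-like property implies (3.2) and thus (4.2).

Finally, let $\dim X<\infty$. If (3.2) holds, then $\operatorname{lip}S(\bar p)\le\kappa$ by Theorem 3.2. If (3.2) fails, then $\kappa=\infty$ because $K$ is a cone. In either case $\operatorname{lip}S(\bar p)=\kappa$. □

The graphical regularity of $S$ in case (b) does require a qualification condition, as $f(x,y)=xy$ and $Q\equiv\{0\}$ show at the origin of $\mathbb R^2$.
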